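# Data-Driven Bee Identification with Deletions: Address Redundancy versus Number of Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven bee identification, each DNA strand consists of an $n$-bit address and a uniformly random data block. Each strand is read $N$ times, and every read must be traced back to its address. For the erasure channel, Singhvi et al. (2023) showed that uncoded addresses and $N=O(n)$ reads suffice.

We study the channel that deletes bits independently with any fixed probability $p\in(0,1)$, possibly followed by random insertions and substitutions. Let the data length be $\beta n$ for a sufficiently large constant $\beta$, and let the addresses have $r$ redundant bits. For $r\ge1$ and $n/r\to\infty$, we prove that the best address code needs $N=(n/r)^{1+o(1)}$ reads. Uncoded addresses instead need $\Theta(n)$ times the worst-case number of reads for distinguishing two words of length $\Theta(n)$. By a recent lower bound for trace reconstruction, this is superpolynomial in $n$.

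The proof determines the error exponent of coded trace reconstruction up to a subpolynomial factor. For $r\ge 1$, $n/r\to\infty$ and $N\ge\exp(C\sqrt{\ln(n/r)})$, the optimal error probability is $\exp(-rN(n/r)^{-o(1)})$. Our codes are not explicit.

## I. Introduction

Synthetic DNA can hold archival data at very high density for centuries; see [1] for a survey. A file is written on many short *strands*, which are kept in an unordered pool. Sequencing returns several noisy copies of each strand, called *reads*. To restore the order, each strand starts with an address. The addresses are corrupted along with the data, and the designer can compensate in two ways: by adding redundancy to them, which costs synthesis, or by taking more reads, which costs sequencing.

In [2], the reads are clustered, and one strand is reconstructed from each cluster. In [3], the authors used only the noisy addresses, by extending the bee-identification problem of [4] to multiple reads. The data-driven approach of [5] uses both parts of a strand. For the erasure channel and uncoded $n$-bit addresses, it identifies all reads with $O(n)$ data bits and $O(n)$ reads per strand. In [6], the same question was posed for deletions. The sufficient condition given there covers only small deletion probabilities, and it defines the number of reads implicitly, through a sum over all pairs of addresses.

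Recovering a single word from reads with deletions is known as *trace reconstruction*. For worst-case words of length $n$, recent preprints show that the number of reads is superpolynomial [7] and at most quasipolynomial [8]. For random words, $n^{o(1)}$ reads suffice [9]–[11]. Coded versions were introduced in [12], and codes of rate $1-\varepsilon$ need only $\varepsilon^{-o(1)}$ reads [13]. These results do not settle the identification problem. A pool holds exponentially many addresses and all must be right, so one needs to know how the error *exponent* depends on the redundancy and on the number of reads.

In this work, we find this dependence. The channel has an arbitrary fixed deletion probability in $(0,1)$ and may also insert and substitute bits. The data is uniformly random, and its length is a sufficiently large constant multiple of $n$. With $r$ redundant address bits, the least number of reads per strand is as follows.

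| Address redundancy | Reads per strand |
|---|---|
| $r=0$ | at least $n^{\Omega(\log\log n)}$, using [7] |
| $n^{-O(1)}\le r\le1$ | $n^{1+o(1)}$ |
| $r\ge1$ and $n/r\to\infty$ | $(n/r)^{1+o(1)}$ |

Thus the linear bound of [5] fails badly under deletions, and one redundant bit almost restores it. With a fixed large number $N$ of reads, the best address rate is $1-N^{-1+o(1)}$. We do not optimize the data length or the number of data comparisons.

The main new step is Theorem 2. It concerns a predictor that guesses each bit from the reads and the true preceding bits. For all but a polynomially small fraction of words, and with $N\ge n^{o(1)}$ reads, it makes $t$ or more mistakes with probability at most $\exp(-tN/n^{o(1)})$. The exponent is linear in $t$, even though one synchronization error can disturb many predictions.

Several ingredients come from earlier work.

- Aligning reads to a known prefix and then predicting one bit is the method of [9], [14].
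- The generating-function identity is from [15], [16].
- The test on signs of block sums is from [10]. See also [17], on uniform inputs at all deletion probabilities.
- Paying for block boundaries as side information goes back to [18], and markers are used in [12], [13].
- Our lower bound plants a hard pair of words in many blocks, as in [13], [19], and exchanges two codewords, as in [4].

For $r$ about $1$ and no appended data, our upper bound also follows from [10], [11] by majority voting, with a better lower-order factor.

## II. Problem Formulation

We write bits as $\pm1$ and put $[n]=\{1,\dots,n\}$. The channel $\mathcal S$ has fixed parameters $p\in(0,1)$, $p_{\rm i}\in[0,1)$ and $p_{\rm s}\in[0,\frac12)$. It acts on the input bits independently and concatenates the results. A bit is deleted with probability $p$. Otherwise it is flipped with probability $p_{\rm s}$ and preceded by $G$ uniform bits, where $P(G=j)=(1-p_{\rm i})p_{\rm i}^j$. The case $p_{\rm i}=p_{\rm s}=0$ is the binary deletion channel $\mathsf{BDC}(p)$. Implied constants depend only on $\mathcal S$.

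An *address code* is a set $\mathcal C\subseteq\{\pm1\}^n$ of size $M$. Its *redundancy* is $n-\log_2M$. Each address $x\in\mathcal C$ is followed by an independent uniform data block $d$ of length $L=\lceil\beta n\rceil$. Every strand $xd$ passes through $\mathcal S$ independently $N$ times.

The receiver knows $\mathcal C$ and $\mathcal S$, and it gets the $MN$ reads in uniformly random order. It is not told where the address ends in a read. Following [5], the map from reads to addresses is the *true $N$-permutation*, and the grouping of reads by strand is the *true partitioning*.

**Problem 1.** Fix $\epsilon\in(0,1)$ and $\beta$. Find the least $N$, denoted $N^*(n,r)$, for which some address code of redundancy at most $r$ allows the true $N$-permutation to be identified with probability at least $1-\epsilon$.

Once the partitioning is known, each address has to be decoded very reliably. This leads to a second question.

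**Problem 2.** A decoder receives $N$ reads of $xd$ and must output $x$. Its error probability is the supremum over all $x\in\mathcal C$ and all finite words $d$. Find the infimum $P^*(n,r,N)$ of this quantity over all decoders and all codes of redundancy at most $r$.

Our lower bound on $P^*$ uses only the empty word $d$. Hence both bounds also apply to ordinary coded trace reconstruction.

We need three facts about $\mathcal S$. First, the output lengths of the input bits are i.i.d., with mean $\mu=(1-p)/(1-p_{\rm i})$ and an exponential tail. By Chernoff's bound, the output $Y$ of any $m$ bits satisfies
$$P\big(|Y|\notin[\mu m/2,\,2\mu m]\big)\le2e^{-\Omega(m)}.\tag{1}$$
We put $\lambda=\lceil2\mu\rceil$. Second, the output of a uniform word is uniform when conditioned on these lengths. Third, for a word $v$ write $v(z)=\sum_{j\ge1}v_jz^j$, and let
$$f(z)=p+\frac{(1-p)(1-p_{\rm i})z}{1-p_{\rm i}z},\qquad h(z)=(1-2p_{\rm s})(f(z)-p).$$
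The output length of one bit has generating function $f$, and inserted bits have mean zero. So the output $Y$ of $v$ satisfies
$$\mathbb E[Y(z)]=h(z)\sum_{j\ge1}v_jf(z)^{j-1},\qquad0\le z\le1.\tag{2}$$

Section III gives the lower bounds for both problems, and Section IV recovers the partitioning. The prediction algorithm is described in Section V and analysed in Section VI. Sections VII and VIII give the upper bounds for Problems 2 and 1, respectively.

## III. Confusable Pairs of Addresses

In this section, we show that a code of small redundancy contains many pairs of addresses that are hard to tell apart.

**Definition 1.** For words $u,u'$, let $Z(u,u')=\sum_y\sqrt{\mathcal S(y|u)\mathcal S(y|u')}$. The **pair complexity** at length $k$ is
$$T(k)=\max_{u\ne u'\in\{\pm1\}^k}\frac1{\ln(1/Z(u,u'))}.$$

Here $Z>0$ because the empty output is always possible, and $Z<1$ by (2). Processing the output cannot decrease $Z$. Hence $Z(uv,u'v')\ge Z(u,u')Z(v,v')$, and $T$ is nondecreasing. For the same reason, $T$ is at least the pair complexity of $\mathsf{BDC}(p)$.

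Distinguishing the worst pair takes $\Theta(T(k))$ reads. By the union bound, maximum-likelihood reconstruction of any $k$-bit word from $N$ reads fails with probability at most
$$2^ke^{-N/T(k)}.\tag{3}$$
The known bounds on trace reconstruction therefore take the following form. We use them only in the corollaries.

**Proposition 1** ([7], [8], [20]). *Fix $p\in(0,1)$. Worst-case reconstruction of $k$ bits over $\mathsf{BDC}(p)$ needs $k^{\Omega(\log\log k)}$ reads [7], and $\exp((\log k)^{3+o(1)})$ reads suffice [8]. Hence $T(k)\ge k^{\Omega(\log\log k)}$ for $\mathcal S$, and $T(k)\le\exp((\log k)^{3+o(1)})$ for $\mathsf{BDC}(p)$. The earlier pair of words in [20] gives $T(k)\ge k^{3/2-o(1)}$.*

For $0\le r\le n/4$, put
$$\kappa=\left\lfloor\tfrac12\min\{n,\log_2(n/r)\}\right\rfloor,$$
with $\kappa=\lfloor n/2\rfloor$ when $r=0$. The next lemma finds the confusable pairs.

**Lemma 1.** *If $\kappa\ge12$, every code of redundancy at most $r$ contains at least $2^{n/2-3}$ disjoint pairs $\{x,x'\}$ with $Z(x,x')\ge e^{-3(1+r)/T(\kappa)}$.*

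*Proof.* Let $u,u'$ attain $T(\kappa)$. Cut each word into $\lfloor n/\kappa\rfloor$ blocks of length $\kappa$ and a remainder. Call a block *active* if it equals $u$ or $u'$. For a uniform word, the number of active blocks is binomial with mean $a\ge n2^{-\kappa}/\kappa$. Since $r\le n4^{-\kappa}$ and $\kappa\ge12$, we have $a\ge200r$.

Switching between $u$ and $u'$ in the first $t$ active blocks divides the words with at least $t$ active blocks into classes of size $2^t$. Two words in one class satisfy $Z\ge e^{-t/T(\kappa)}$.

Suppose $r\ge1/8$, and take $t=\lceil r\rceil+2\le\min\{25r,\,3(1+r)\}$. Then $a\ge8t$. By Chernoff's bound, at most $2^ne^{-a/8}\le2^{n-t}$ words have fewer than $t$ active blocks. Pair the codewords within each class, leaving at most one per class. At most $2\cdot2^{n-t}\le2^{n-r-1}$ codewords stay unpaired, so there are at least $2^{n-r-2}$ pairs.

Suppose $r<1/8$, and take $t=1$. The number of classes is at least $2^{n-1}(1-e^{-a})\ge2^{n-2}\min\{a,1\}$. The code omits at most $r2^n\le2^{n-3}\min\{a,1\}$ words. So it contains at least $2^{n-3}\min\{a,1\}\ge2^{n-\kappa-3}$ complete classes. ∎

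**Theorem 1.** *Let $0\le r\le n/4$ and $\kappa\ge12$.*

*(a) For every $N$, we have $P^*(n,r,N)\ge\frac14\exp\big(-6(1+r)N/T(\kappa)\big)$.*

*(b) Let $N\le\frac{nT(\kappa)}{48(1+r)}$. For every code of redundancy at most $r$ and every data length, the probability of identifying the true $N$-permutation is at most $\exp(-2^{n/2-5}e^{-n/4})$, which tends to zero.*

*Proof.* Let $P,P'$ be equally likely hypotheses and let $B=\sum\sqrt{PP'}$. By Cauchy–Schwarz, every test errs with probability at least $\frac12\sum\min\{P,P'\}\ge B^2/4$. Applying this to $N$ reads of one pair from Lemma 1 gives (a).

For (b), generate the $N$-permutation by choosing first the partitioning, and then a uniform bijection between its parts and the addresses. The data blocks are i.i.d., so we may attach them to the parts instead of the addresses. Reveal to the receiver:

- the partitioning, and the end of the address in each read;
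- the part carrying each unpaired address;
- for each pair of Lemma 1, the unordered two parts carrying it.

The data portions of the reads are now uninformative. What remains is an independent test between two equally likely hypotheses for each pair, with $B=Z(x,x')^{2N}$. Each test fails with probability at least $\frac14Z(x,x')^{4N}\ge\frac14e^{-n/4}$. There are at least $2^{n/2-3}$ tests, and all must succeed. ∎

## IV. Identifying the Partitioning

We need two tests with exponentially small errors. One compares a word with a read, and the other compares two reads.

**Lemma 2.** *There is $c_0>0$ such that, for all large $k$, there are relations $\approx_k$ and $\cong_k$ on nonempty words of length at most $\lambda k$ with the following properties.*

*(a) If $Y,Y'$ are independent reads of a uniform $U\in\{\pm1\}^k$, then each of $U\approx_kY$ and $Y\cong_kY'$ fails with probability at most $e^{-c_0k}$.*

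*(b) If $v$ is fixed and $U$ is uniform of any fixed length, then each of $U\approx_kv$ and $U\cong_kv$ has probability at most $e^{-c_0k}$.*

*Proof.* Let $\mathcal S_2=\mathcal S$. Let $\mathcal S_1$ be the noiseless channel for $\approx_k$, and $\mathcal S$ for $\cong_k$. Write $\mu_1,\mu_2$ for their mean output lengths per bit.

Send $g^2$ uniform bits through both channels, and let $X^1,X^2$ be the sums of the two outputs. The pair $(X^1,X^2)$ is a sum of $g^2$ i.i.d. centered vectors whose coordinates have positive covariance. By the central limit theorem, $P(X^1X^2>0)\to\frac12+2\theta$ as $g\to\infty$, for some $\theta>0$.

For $j\in[g]$ and $a\in\{1,2\}$, let $\Sigma_j^a(v)$ be the sum of the bits of $v$ at positions in $(\mu_ag^2(j-1),\,\mu_ag^2j]$. Say that $v$ *agrees* with $v'$ if $\Sigma^1_j(v)\Sigma^2_j(v')>0$ for at least $(\frac12+\theta)g$ indices $j$. If $v'$ is fixed and $v$ is uniform of fixed length, the sums $\Sigma_j^1(v)$ are independent and symmetric. By Hoeffding's inequality, agreement then has probability at most $e^{-2\theta^2g}$.

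Now let $v^1,v^2$ be the two outputs of a uniform word of length $b=g^3$. Let $X_j^a$ be the sum of the bits of $v^a$ produced by the $j$-th group of $g^2$ input bits. The endpoints of this portion of $v^a$ deviate from their means by $O(\sqrt b)$ in expectation. Given the output lengths, $v^a$ is uniform, so
$$\mathbb E\big(\Sigma_j^a(v^a)-X_j^a\big)^2=O(\sqrt b)=o(g^2).$$
Since $X_j^a/g$ has a continuous limit law, the signs of $\Sigma_j^a(v^a)$ and $X_j^a$ differ with probability $o(1)$, uniformly in $j$. The pairs $(X_j^1,X_j^2)$ are i.i.d. By the law of large numbers and Markov's inequality, $v^1$ agrees with $v^2$ with probability $1-o(1)$. Fix $g$ so that this probability is at least $3/4$ and
$$2\big(e(2\lambda b+1)\big)^2e^{-\theta^2g}\le e^{-1}.$$

Let $m=\lfloor k/b\rfloor$. Declare two nonempty words of length at most $\lambda k$ related if each can be cut into $m+1$ possibly empty pieces, so that at least half of the first $m$ pairs of corresponding pieces agree. Cutting at the true block boundaries gives (a), by Hoeffding's inequality and (1).

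For (b), each word can be cut in at most $\binom{\lambda k+m}m\le(e(2\lambda b+1))^m$ ways, and there are at most $2^m$ sets of agreeing indices. For fixed cuts, the pieces of $U$ are independent and uniform, so each choice succeeds with probability at most $e^{-\theta^2gm}$. The total is at most $e^{-m}$. ∎

For a word $u$ of length $k$, we say that $v$ **matches** $u$ if $u\approx_kv$. The other relation recovers the partitioning.

**Lemma 3.** *Let $\beta\ge\beta_0\triangleq4/c_0$ and $N\le2^n$. For every address code, the true partitioning can be identified with probability $1-o(1)$.*

*Proof.* Link two reads if a suffix of one is related by $\cong_L$ to a suffix of the other. By Lemma 2(a), two reads of one strand are linked except with probability $e^{-c_0L}$.

Now take an ordered pair of reads from different strands. They are independent. If the first address were uniform, the first read would be uniform given its length, and Lemma 2(b) would bound the probability of related suffixes by $(\lambda L)^2e^{-c_0L}$. Fixing that address multiplies the bound by at most $2^n$.

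There are at most $2^{4n}$ ordered pairs. So some link is wrong or missing with probability at most $2^{5n}(\lambda L)^2e^{-c_0L}=o(1)$. ∎

## V. The Prediction Algorithm

The algorithm predicts $x_i$ from $x_1,\dots,x_{i-1}$ and the reads of $xd$. It locates the last few known bits in each read and takes a weighted sum of the bits that follow.

Fix $n\ge2$ and $\delta\in(0,\frac12]$, and put
$$\Lambda=\ln(n/\delta),\qquad k=\lceil A\Lambda\rceil,\qquad w=(1+\lceil2\lambda/\mu\rceil)k.$$
Here $A$ is a large constant that depends only on $\mathcal S$ and is chosen last. The implied constants in Lemmas 4–7 do not depend on $A$. We may thus assume that $k$ is large, and we have $n/\delta\le e^{k/A}$.

The weights come from an inequality of Borwein, Erdélyi and Kós.

**Proposition 2** ([21, Theorem 5.1]). *There is an absolute constant $c_1$ such that the following holds. If $\psi$ is analytic in the open unit disc, $\psi(0)=1$ and $|\psi(\zeta)|\le1/(1-|\zeta|)$, then $\sup_{1-a\le\zeta<1}|\psi(\zeta)|\ge e^{-c_1/a}$ for every $a\in(0,1]$.*

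Let $a=w^{-1/2}$ and $I=\{z\in[0,1]:(1-a)^2\le f(z)\le1-a\}$. On $[0,1]$, the function $f$ increases from $p$ to $1$, and its derivative lies between two positive constants. So $f$ maps $I$ onto $[(1-a)^2,1-a]$. On $I$ we have $1-z=\Theta(w^{-1/2})$ and $h(z)=\Theta(1)$.

**Lemma 4.** *There is a signed measure $\nu$ on $I$, of total variation $1$, such that for all $b_1,b_2,\ldots\in[-1,1]$,*
$$\int_I\Big(1+\sum_{j\ge1}b_jf(z)^j\Big)\,d\nu(z)\ge e^{-c_1\sqrt w}.$$

*Proof.* Apply Proposition 2 to $\psi(\zeta)=1+\sum_jb_j(1-a)^j\zeta^j$. It shows that every integrand has supremum norm at least $e^{-c_1\sqrt w}$ on $I$. The integrands form a convex set of continuous functions. By the Hahn–Banach theorem, a functional of norm $1$ separates this set from the open ball of that radius. This functional is $\nu$. ∎

For $w<i\le n$, the **anchor** of $i$ is $u_i=x_{i-k}\cdots x_{i-1}$. For a word $y$, let $\mathrm{tail}_i(y)$ be the part of $y$ after the earliest-ending substring that matches $u_i$. It is empty if there is no such substring. For $i\le w$, let $\mathrm{tail}_i(y)=y$.

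Consider one read $Y$ of $xd$. Let $Y_i^-$ and $Y_i^+$ be the outputs of the existing input positions in $[i-w,i)$ and $[i,i+w^2)$, respectively. Let $H_i$ be the event that $|Y_i^-|\le2\mu w$ and, if $i>w$, that some substring of $Y_i^-$ matches $u_i$. With $V_i=\mathrm{tail}_i(Y_i^-)$, define
$$\alpha_i(z)=\mathbb E\big[\mathbb 1_{H_i}V_i(z)\big],\qquad\omega_i(z)=\mathbb E\big[\mathbb 1_{H_i}z^{|V_i|}\big].$$
These two functions and $P(H_i)$ depend only on $x_1,\dots,x_{i-1}$. Finally, let
$$\Gamma=\max_{z\in I}\frac4{(1-z)z^{2\mu w}h(z)},\qquad\gamma=\frac{e^{-c_1\sqrt w}}\Gamma=e^{-O(\sqrt k)}.$$

---

**Algorithm 1: Prediction of $x_i$**

*Input:* the prefix $x_1,\dots,x_{i-1}$ and $N$ reads.

1. If $P(H_i)<\frac12$, return $+1$.
2. For each read $y$, compute the vote
$$\phi_i(y)=\frac1\Gamma\int_I\frac{\mathrm{tail}_i(y)(z)-\alpha_i(z)}{\omega_i(z)h(z)}\,d\nu(z).$$
3. Return $+1$ if the sum of the votes is nonnegative, and $-1$ otherwise.

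---

A vote depends on the whole read. For the analysis, define the **local vote** $\phi_i^\circ$ by the same formula, with $\mathbb 1_{H_i}\cdot(V_iY_i^+)(z)$ in place of $\mathrm{tail}_i(y)(z)$. Here $V_iY_i^+$ denotes concatenation. The local vote depends only on the action of the channel on positions in $[i-w,i+w^2)$.

**Lemma 5.** *If $P(H_i)\ge\frac12$, then $|\phi_i|\le1$, $|\phi_i^\circ|\le1$ and $\mathbb E[x_i\phi_i^\circ]\ge\gamma$.*

*Proof.* The numerators are at most $2/(1-z)$ in absolute value, and $\omega_i(z)\ge\frac12z^{2\mu w}$. This gives the first two bounds.

Let $s_1,s_2,\dots$ be the bits of $xd$, followed by zeros. The word $Y_i^+$ is independent of $(H_i,V_i)$. Hence, by (2),
$$\mathbb E\big[\mathbb 1_{H_i}(V_iY_i^+)(z)\big]=\alpha_i(z)+\omega_i(z)h(z)\sum_{0\le j<w^2}s_{i+j}f(z)^j.$$
Since $x_is_i=1$, Lemma 4 gives the last bound. ∎

## VI. Analysis of the Prediction Algorithm

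Local votes at distant positions are independent. The actual votes are not, because noise in one place can create false matches for anchors anywhere in the word. In this section, we show that each such event damages few votes.

**Definition 2.** In a given read, position $i\in[n]$ is **noisy** if at least one of the following holds.

1. $i>w$, and the output of $u_i$ does not match $u_i$.
2. A substring of $Y_i^-$ matches an anchor $u_j$ with $j\ge i+k$.
3. $|Y_i^-|>2\mu w$.
4. $i>w$, and the output of the positions in $[i-w,i-k)$ is shorter than $\lambda k$.
5. $i+w^2\le|xd|$ and $|Y_i^+|<\mu w^2/2$.

Position $j$ is **spoiled** if it is noisy, or if $j>w$ and a substring of the output of $x_1\cdots x_{j-k-1}$ matches $u_j$.

Being noisy depends only on the action of the channel on $[i-w,i+w^2)$. If $i$ is not noisy, then $H_i$ holds. We first discard a small set of words.

**Lemma 6.** *There is a set $\mathcal G(n,\delta)$ of at least $(1-\delta)2^n$ words such that, for every $x$ in it and every $d$:*

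*(a) each position is noisy with probability $e^{-\Omega(k)}$;*

*(b) every word matches $u_j$ for at most $O(k)$ indices $j$.*

*Proof.* By (1) and the choice of $w$, events 3–5 have probability $e^{-\Omega(k)}$ for all $x$ and $d$. Events 1 and 2 do not involve $d$.

Take $x$ uniform. For $j\ge i+k$, the anchor $u_j$ is independent of $Y_i^-$. The expected number of nonempty substrings of $Y_i^-$ of length at most $\lambda k$ is $O(k^2)$. By Lemma 2, events 1 and 2 have total probability $O(nk^2)e^{-c_0k}$. Discard $x$ if, for some $i$, their conditional probability exceeds $e^{-c_0k/2}$. By Markov's inequality, the discarded fraction is $O(n^2k^2)e^{-c_0k/2}\le\delta/2$.

Let $q=\lceil2(\lambda+1)/c_0\rceil$. If a word matches $u_j$ for more than $qk$ indices, then $q$ of these indices are congruent modulo $k$. Their anchors are disjoint, and hence independent. By Lemma 2(b), the fraction of $x$ for which this happens is at most
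$$2^{\lambda k+1}\big(ne^{-c_0k}\big)^q\le2^{\lambda k+1}e^{-c_0kq/2}\le2e^{-k}\le\delta/2.$$
Discard these words too. ∎

For the rest of the section, fix $x\in\mathcal G(n,\delta)$ and $d$, and put $\Delta=2w^2$. Lemma 5 applies at every position. Indices that are congruent modulo $\Delta$ have disjoint windows $[i-w,i+w^2)$.

**Lemma 7.** *(a) If $j$ is not spoiled, then $|\phi_j-\phi_j^\circ|\le\gamma/4$.*

*(b) For some $\sigma=\Theta(k^{-4})$, the number $S$ of spoiled positions in one read satisfies $\mathbb E[e^{\sigma S}]\le\exp(e^{-\Omega(k)})$.*

*Proof.* (a) Let $j>w$. A match of $u_j$ has length at most $\lambda k$. If it started before $Y_j^-$, it would end before the output of $u_j$ begins, because event 4 fails. Then $j$ would be spoiled. So no match starts before $Y_j^-$, while $Y_j^-$ contains one because event 1 fails.

It follows that $\mathrm{tail}_j(Y)$ is $V_jY_j^+$, followed by the output of the positions from $j+w^2$ on. The same is true for $j\le w$ by definition. If such later positions exist, then $|Y_j^+|\ge\mu w^2/2$. Therefore
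$$|\phi_j-\phi_j^\circ|\le\max_{z\in I}z^{\mu w^2/2}=e^{-\Omega(w^{3/2})}\le\gamma/4.$$

(b) Let $\ell_i$ be the output length of position $i-1$, with $\ell_1=0$. Put $\xi_i=1+\ell_i$ if $i$ is noisy, and $\xi_i=0$ otherwise.

Suppose a substring $v$ of the output of $x_1\cdots x_{j-k-1}$ matches $u_j$. Its last bit is produced by some position $i-1$ with $i\le j-k$. If $v$ lies inside $Y_i^-$, then event 2 holds at $i$. Otherwise $i>w$ and $|Y_i^-|<\lambda k$, so event 4 holds at $i$. In both cases $i$ is noisy.

At most $\lambda k\ell_i$ substrings of admissible length end in the output of position $i-1$. By Lemma 6(b), each matches $O(k)$ anchors. Hence
$$S\le O(k^2)\sum_i\xi_i.\tag{4}$$

Choose a constant $\sigma_0>0$ with $\mathbb E[e^{2\sigma_0(1+\ell_i)}]=O(1)$. By Cauchy–Schwarz and Lemma 6(a), we have $\mathbb E[e^{\sigma_0\xi_i}]\le1+e^{-\Omega(k)}$. The $\xi_i$ in one residue class modulo $\Delta$ are independent. Hölder's inequality over the $\Delta$ classes gives
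$$\mathbb E\exp\Big(\frac{\sigma_0}\Delta\sum_i\xi_i\Big)\le\prod_i\big(\mathbb E[e^{\sigma_0\xi_i}]\big)^{1/\Delta}\le\exp\big(ne^{-\Omega(k)}\big).$$
The claim follows from (4) and $n\le e^{k/A}$. ∎

Call $i$ a **mistake** if Algorithm 1, given the true prefix, does not return $x_i$.

**Theorem 2.** *For $n\ge2$ and $0<\delta\le\frac12$, there is $F(n,\delta)=\exp\big(O(\sqrt{\ln(n/\delta)})\big)$ with the following property. For every $x\in\mathcal G(n,\delta)$, every word $d$, every $N\ge F(n,\delta)$ and every integer $t\ge1$, Algorithm 1 with $N$ reads of $xd$ satisfies*
$$P(\text{at least }t\text{ mistakes})\le e^{-tN/F(n,\delta)}.$$

*Proof.* If there are at least $t$ mistakes, then some set $D$ of $t'=\lceil t/\Delta\rceil$ mistakes lies in one residue class modulo $\Delta$. The sum of $x_i\phi_i$ over $i\in D$ and over all reads is at most $0$. Let $S_{\rm tot}$ be the total number of spoiled positions in the $N$ reads. By Lemmas 5 and 7(a),
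$$\sum_{\text{reads}}\sum_{i\in D}x_i\phi_i^\circ\le t'N\gamma/4+2S_{\rm tot}.$$
So either the left side is at most $t'N\gamma/2$, or $S_{\rm tot}\ge t'N\gamma/8$.

For fixed $D$, the left side is a sum of $t'N$ independent variables in $[-1,1]$, each with mean at least $\gamma$. By Hoeffding's inequality and a union bound over $D$, the first alternative has probability at most $n^{t'}e^{-t'N\gamma^2/8}$.

By Lemma 7(b), the second alternative has probability at most
$$\exp\big(Ne^{-\Omega(k)}-\sigma t'N\gamma/8\big)\le e^{-\sigma\gamma t'N/16},$$
because $\sigma\gamma=e^{-O(\sqrt k)}$.

Set $F(n,\delta)=32\Delta\Lambda/(\sigma\gamma^2)=\exp(O(\sqrt\Lambda))$. For $N\ge F(n,\delta)$, the two probabilities add up to at most
$$2e^{-\sigma\gamma^2t'N/16}\le e^{-\sigma\gamma^2t'N/32}\le e^{-tN/F(n,\delta)}.\qquad∎$$

## VII. Address Codes

A word is determined by its reads and its set of mistakes. Theorem 2 therefore gives a short list that almost always contains the address. In this section, we choose a code whose words rarely enter each other's lists.

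**Theorem 3.** *There is a constant $C$ such that the following holds for all large $n$ and all $0<r\le n/4$. With $\Phi=\exp\big(C\sqrt{\ln(n/r)}\big)$, every $N\ge\Phi$ satisfies*
$$P^*(n,r,N)\le\exp\big(-(1+r)N/\Phi\big).$$

*Proof.* Let $C_1$ be a large constant, chosen in Step 1.

First suppose $r\le\exp(C_1\sqrt{\ln n})$. Use the code $\mathcal G(n,\delta)$ with $\delta=\min\{r,1\}/2$. Its redundancy is at most $r$. Decode from left to right with Algorithm 1, using the bits already decoded as the prefix. This fails only if there is a mistake, which has probability at most $e^{-N/F(n,\delta)}$. In this range $(1+r)F(n,\delta)=\exp(O(\sqrt{\ln(n/r)}))$, as required.

From now on, let $r>\exp(C_1\sqrt{\ln n})$.

*Step 1: parameters.* For a small constant $\varepsilon_0\le1/12$, put
$$s=\lfloor\varepsilon_0r\rfloor,\qquad\rho=n/s,\qquad Q=\lceil s/\rho\rceil,\qquad K=\lfloor(n-s)/Q\rfloor.$$
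Then $Q\le s$ and $2\le K\le n/Q\le\rho^2$. Addresses will have the form $xu$. Here $x\in\mathcal G(K,\frac12)^Q$ consists of $Q$ blocks, and $u$ is a fixed marker of length $n-QK\in[s,2s]$.

Let $F_0=F(K,\frac12)$ and $N_0=\lceil4F_0\ln\rho\rceil$. We can ensure that
$$N_0\ln\big(e(\lambda\rho^2+1)\big)\le s/Q.\tag{5}$$
Indeed, the left side is $\exp(O(\sqrt{\ln\rho}))$, and $s/Q\ge\min\{s,\rho/2\}$. The left side is at most $\rho/2$ if $\varepsilon_0$ is small. It is at most $s$ if $C_1$ and $n$ are large.

*Step 2: the marker.* Truncate each read after its earliest-ending substring that matches $u$, if there is one. Call a read of $xud$ *proper* if:

- the output of $x$ has length at most $\lambda n$ and contains no match of $u$;
- the output of $u$ matches $u$.

After truncation, a proper read begins with the whole output of $x$ and is a prefix of the output of $xu$. Neither the event of being proper nor the truncated proper read involves $d$.

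For fixed $x$ and uniform $u$, Lemma 2 and (1) show that a read is improper with probability at most
$$2e^{-\Omega(n)}+\big((\lambda n)^2+1\big)e^{-c_0s}=e^{-\Omega(s)}.$$
By averaging and Markov's inequality, we can fix $u$ so that this probability is $e^{-\Omega(s)}$ for at least half of the words $x$. Call their set $\mathcal X$. Then $|\mathcal X|\ge2^{QK-Q-1}\ge2^{n-3s-1}$.

*Step 3: the list.* Take a group of $N_0$ truncated reads. Make all possible choices of:

- $Q$ nondecreasing cut points in each read, none beyond position $\lambda n$, as guesses for where the outputs of the blocks end;
- a set $\mathcal E\subseteq[QK]$ of size at most $s/\ln\rho$.

For each choice, decode every block from left to right with Algorithm 1, using its $N_0$ pieces and reversing the predictions at the positions in $\mathcal E$. Let $\mathcal L$ be the list of results.

There are at most $\binom{\lambda n+Q}Q^{N_0}\le e^s$ choices of cut points, by (5). There are at most $(e\rho\ln\rho)^{s/\ln\rho}\le e^{2s}$ choices of $\mathcal E$. Hence $|\mathcal L|\le e^{3s}$.

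Let $x\in\mathcal X$, and let $E_1,\dots,E_Q$ be the numbers of mistakes on the true outputs of its blocks. They are independent. By Theorem 2,
$$\mathbb E\big[e^{E_jN_0/(2F_0)}\big]\le1+\sum_{t\ge1}e^{-tN_0/(2F_0)}\le2.$$
Therefore $P(\sum_jE_j>s/\ln\rho)\le2^Qe^{-2s}\le e^{-s}$.

Call the group *sound* if all its reads are proper and $\sum_jE_j\le s/\ln\rho$. For a sound group, the true cut points and the true set of mistakes are among the choices, so $x\in\mathcal L$. Since $N_0\le s$, a group is unsound with probability $e^{-\Omega(s)}$.

*Step 4: the code.* For $x,x'\in\mathcal X$, let $\eta(x,x')$ be the probability that a group of reads of $xud$ is sound and its list contains $x'$. By Step 2, this does not depend on $d$. By Step 3, $\sum_{x'}\eta(x,x')\le e^{3s}$.

Join $x\ne x'$ by an edge if $\eta(x,x')$ or $\eta(x',x)$ exceeds $e^{-s}$. This graph has average degree at most $2e^{4s}$. By Turán's theorem, it has an independent set $\mathcal X'$ of size at least
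$$\frac{|\mathcal X|}{2e^{4s}+1}\ge2^{n-12s}\ge2^{n-r}.$$
The address code is $\{xu:x\in\mathcal X'\}$.

*Step 5: the decoder.* Choose $C$ so that $\Phi\ge16N_0$. Form $J=\lfloor N/N_0\rfloor\ge16$ disjoint groups of reads. Output $x'u$, where $x'\in\mathcal X'$ occurs in the largest number of lists.

If fewer than $J/4$ groups are unsound, the true $x$ occurs in more than $3J/4$ lists. An error then requires another word of $\mathcal X'$ to occur in the lists of more than $J/2$ sound groups. For fixed $d$ the groups are independent, so the error probability is at most
$$2^Je^{-\Omega(sJ)}+2^J\sum_{x'\in\mathcal X'\setminus\{x\}}\eta(x,x')^{J/2}\le2^Je^{-\Omega(sJ)}+2^Je^{3s-s(J/2-1)}=e^{-\Omega(sJ)}.$$
Finally, $sJ=\Omega((1+r)N/N_0)$ and $N_0=\exp(O(\sqrt{\ln(n/r)}))$. The theorem follows for $C$ large enough. ∎

Combining this with Theorem 1(a) answers Problem 2 up to a subpolynomial factor in the exponent.

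**Corollary 1.** *If $r\ge1$, $n/r\to\infty$ and $N\ge\exp\big(C\sqrt{\ln(n/r)}\big)$, then*
$$\ln\frac1{P^*(n,r,N)}=rN\,(n/r)^{-o(1)}.$$

## VIII. Identifying the $N$-Permutation

We now combine the partitioning step with the address decoder.

**Theorem 4.** *Fix $\mathcal S$, $\epsilon\in(0,1)$ and $\beta\ge\beta_0$. For all large $n$ and all $0<r\le n/4$,*
$$\frac n{48(1+r)}\,T(\kappa)\;\le\;N^*(n,r)\;\le\;\frac n{1+r}\exp\Big(O\big(\sqrt{\ln(n/r)}\big)\Big),$$
*where the lower bound assumes $\kappa\ge12$. For uncoded addresses and all large $n$,*
$$\frac n{48}\,T(\lfloor n/2\rfloor)\;\le\;N^*(n,0)\;\le\;\big\lceil2(n+L)\,T(n+L)\big\rceil.$$

*Proof.* The lower bounds follow from Theorem 1(b).

A code of redundancy at most $4^{-n}$ is the whole space, so for the first upper bound we may assume $r\ge4^{-n}$. Take $N=\lceil2n\Phi/(1+r)\rceil$. Then $\Phi\le N\le2^n$. By Lemma 3, the partitioning is identified with probability $1-o(1)$. The decoder of Theorem 3 mislabels some true part with probability at most $2^ne^{-2n}=o(1)$.

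Taking $r=4^{-n}$ shows that $N^*(n,0)\le2^n$. So for the last bound we may assume that $N=\lceil2(n+L)T(n+L)\rceil$ is at most $2^n$. Identify the partitioning by Lemma 3, and reconstruct each whole strand by maximum likelihood. By (3), some strand is wrong with probability at most $2^n2^{n+L}e^{-2(n+L)}=o(1)$. ∎

Inserting Proposition 1 gives the following growth rates.

**Corollary 2.** *Fix $\mathcal S$, $\epsilon\in(0,1)$ and $\beta\ge\beta_0$.*

*(a) If $r\ge1$ and $n/r\to\infty$, then $N^*(n,r)=(n/r)^{1+o(1)}$. If $n^{-O(1)}\le r\le1$, then $N^*(n,r)=n^{1+o(1)}$.*

*(b) $N^*(n,0)\ge n^{\Omega(\log\log n)}$. For $\mathsf{BDC}(p)$, also $N^*(n,0)\le\exp((\log n)^{3+o(1)})$.*

Part (a) needs only the bound $T(\kappa)\ge T(1)$. Part (b) uses [7] and [8]. With [20] alone, Theorem 4 already gives $N^*(n,0)\ge n^{5/2-o(1)}$.

Lastly, we keep the number of reads fixed. Let $R(N)$ be the supremum of all $R$ for which address codes of size at least $2^{Rn}$ allow identification with probability tending to one as $n\to\infty$.

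**Corollary 3.** *For $\beta\ge\beta_0$ and all large $N$,*
$$\frac{T(\lfloor\frac14\log_2N\rfloor)}{48N}\le1-R(N)\le\frac{e^{C\sqrt{\ln N}}}N.$$
*In particular, $1-R(N)=N^{-1+o(1)}$.*

*Proof.* Let $\varepsilon=e^{C\sqrt{\ln N}}/N$ and $r=\varepsilon n$. Then $\Phi\le\varepsilon N$, so Theorem 3 gives error probability at most $e^{-n}$ per address. Lemma 3 and a union bound over the addresses give the upper bound.

For the lower bound, take any $\varepsilon$ with $1-R(N)<\varepsilon\le N^{-1/2}$. Apply Theorem 1(b) with $r=\varepsilon n$, and let $n\to\infty$. This gives $\varepsilon\ge T(\kappa)/(48N)$ with $\kappa\ge\lfloor\frac14\log_2N\rfloor$. Now let $\varepsilon$ decrease to $1-R(N)$. ∎

By Proposition 1, the product $N(1-R(N))$ exceeds every fixed power of $\log N$. Thus the subpolynomial factor in Corollary 3 cannot be replaced by a polylogarithmic one. Its exact order remains open.

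## References

[1] I. Shomorony and R. Heckel, "Information-theoretic foundations of DNA data storage," *Found. Trends Commun. Inf. Theory*, vol. 19, 2022.

[2] L. Organick et al., "Random access in large-scale DNA data storage," *Nature Biotechnology*, vol. 36, 2018.

[3] J. Chrisnata, H. M. Kiah, A. Vardy and E. Yaakobi, "Bee identification problem for DNA strands," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

[4] A. Tandon, V. Y. F. Tan and L. R. Varshney, "The bee-identification problem: Bounds on the error exponent," *IEEE Trans. Commun.*, vol. 67, 2019.

[5] S. Singhvi, A. Boruchovsky, H. M. Kiah and E. Yaakobi, "Data-driven bee identification for DNA strands," *Proc. ISIT*, 2023; arXiv:2305.04597.

[6] S. Singhvi, C. Gupta, A. Boruchovsky, Y. Goldberg, H. M. Kiah and E. Yaakobi, "Permutation recovery problem against deletion errors for DNA data storage," arXiv:2403.15827, 2024.

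[7] OpenAI, "Quantitative lower bounds for trace reconstruction," preprint, github.com/openai/math, September 2026.

[8] OpenAI, "A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction," preprint, github.com/openai/math, October 2026.

[9] Y. Peres and A. Zhai, "Average-case reconstruction for the deletion channel: Subpolynomially many traces suffice," *Proc. FOCS*, 2017.

[10] N. Holden, R. Pemantle, Y. Peres and A. Zhai, "Subpolynomial trace reconstruction for random strings and arbitrary deletion probability," *Math. Stat. Learn.*, vol. 2, 2020.

[11] I. Rubinstein, "Average-case to (shifted) worst-case reduction for the trace reconstruction problem," *Proc. ICALP*, 2023.

[12] M. Cheraghchi, R. Gabrys, O. Milenkovic and J. Ribeiro, "Coded trace reconstruction," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[13] J. Brakensiek, R. Li and B. Spang, "Coded trace reconstruction in a constant number of traces," *Proc. FOCS*, 2020.

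[14] T. Holenstein, M. Mitzenmacher, R. Panigrahy and U. Wieder, "Trace reconstruction with constant deletion probability and related results," *Proc. SODA*, 2008.

[15] A. De, R. O'Donnell and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," *Proc. STOC*, 2017.

[16] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," *Proc. STOC*, 2017.

[17] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," preprint, 2026.

[18] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, vol. 3, 1967.

[19] A. McGregor, E. Price and S. Vorotnikova, "Trace reconstruction revisited," *Proc. ESA*, 2014.

[20] Z. Chase, "New lower bounds for trace reconstruction," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 57, 2021.

[21] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, vol. 79, 1999.
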